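\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[colorlinks, citecolor = blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Data}{\mathcal D}
\newcommand{\sP}{\mathcal P}
\newcommand{\sF}{\mathcal F}
\newcommand{\sT}{\mathcal T}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\cloglog}{\texttt{cloglog}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Testing Proportional Hazards With a Rough Nonparametric Covariate Effect: Minimax Rates and False Rejection by Bayesian Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the proportional hazards (PH) assumption can be checked when the log relative risk is an unknown $\alpha$-H\"older function of $d$ covariates, with $\alpha\le1$. The outcome may be ordinal or a survival time. The covariate density is bounded above and below, and censoring is independent of the outcome and the covariates. Consider departures from PH that are $s$-smooth in the covariates on the complementary log-log scale, with $s\ge\alpha$. We construct a test from pairs of nearby individuals that detects departures of size
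\[
 \max\big\{n^{-2s/(4s+d)},\ n^{-1/(1+d/(4s)+d/(4\alpha))}\big\},
\]
and we show that no test has a better rate when $s\ge d/4$. We then examine the Bayesian approach of fitting a non-proportional model with a prior that shrinks toward PH. For ordinal outcomes and a class of priors that includes Bayesian additive regression trees, its worst-case probability of rejecting a true PH model tends to one whenever $\alpha<d/2$. When $\alpha<d/4$, this happens for a single fixed PH model along a subsequence of sample sizes. The second term in the rate and the failure of the posterior have a common cause: covariate effects that are too fine to estimate act as a frailty.
\end{abstract}

\section{Introduction}

The proportional hazards model \citep{cox1972} is the standard regression model for survival times, and its grouped version is a standard model for ordinal outcomes. Checking the PH assumption is a routine part of using it. The usual checks \citep{grambsch1994} take the log relative risk $r(x)$ to be linear. Tests built from smoothed hazard estimates are also available \citep{mckeague1991}, but we know of no result that determines which departures from PH can be detected when $r$ is nonparametric.

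This question arises directly in the work of \citet{alam2025}. They use the complementary log-log (\cloglog) link to build PH and non-PH models from Bayesian additive regression trees \citep[BART,][]{chipman2010}, and they obtain a nearly optimal contraction rate for the ordinal PH model when $r$ is $\alpha$-H\"older with $\alpha\le1$. To let the data choose between the two structures, they give the non-PH model a prior that discourages interactions between the covariates and the outcome level. They do not study whether the posterior makes the right choice.

The difficulty is that a mixture of PH models is generally not a PH model. An omitted covariate, or \emph{frailty}, therefore looks like non-proportionality \citep{vaupel1979,struthers1986}, and separating the two is hard even with clustered data \citep{balan2019}. When $r$ is nonparametric the problem appears although no covariate has been omitted, because the part of $r$ that varies too quickly to be estimated plays the role of the frailty. We quantify this effect in three results.
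\begin{itemize}
\item \textbf{A test of proportional hazards:} We give a test for ordinal, discrete-time and continuous-time outcomes that is valid for any $\alpha\in(0,1]$ and any number $d$ of covariates. It allows censoring that is independent of the outcome and covariates, and it needs only upper and lower bounds on the covariate density. It detects $s$-smooth departures ($s\ge\alpha$) involving $q$ specified covariates at the rate
\begin{equation}\label{eq:rate}
 \epsilon_n=\max\big\{n^{-2s/(4s+q)},\ n^{-1/(1+q/(4s)+d/(4\alpha))}\big\}.
\end{equation}

\item \textbf{A matching lower bound:} The first term of \eqref{eq:rate} cannot be improved, and neither can the second if $s\ge q/4$ and $s>2\alpha$. For $q=d$, this gives the minimax rate, without logarithmic gaps, for all $s\ge\max(\alpha,d/4)$.

\item \textbf{False rejection by the posterior:} For ordinal outcomes, uniform covariates and $\alpha<d/2$, there is a sequence of $\alpha$-H\"older PH models under which the shrinkage prior of \citet{alam2025} gives PH a posterior probability that is exponentially small in a power of $n$. This covers every $\alpha\le1$ once $d\ge3$. For $\alpha<d/4$ there is a fixed PH model at which the posterior is inconsistent for model choice. The proof uses only an entropy condition and a prior mass condition, of the kind normally used to show that a prior is adaptive.
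\end{itemize}

The closest minimax results concern other models. The first term of \eqref{eq:rate} is the classical rate of nonparametric testing \citep{ingster2003}. Terms resembling the second occur in estimating a variance function \citep{wang2008,shen2020} or a conditional treatment effect \citep{kennedy2024}, and \citet{kotekal2025} find the rate for testing heteroskedasticity with a fixed univariate design. From this literature we take the use of close pairs \citep{robins2008,shen2020}, the comparison of two mixtures \citep{robins2009}, and the replacement of normal variables by bounded ones with the same moments \citep{wang2008}. A variance is a quadratic functional and is therefore suited to pairs. The PH constraint is not polynomial, and it involves an unknown baseline, so both bounds need new constructions.

On the Bayesian side, \citet{ghosal2008} give conditions for consistent choice between nonparametric models. It is also known that a posterior with a good contraction rate can be biased for a functional \citep{ritov2014,castillo2015}. Our third result turns a bias of this kind into a wrong choice of model. Its main tool, Lemma~\ref{lem:phantom}, shows that the posterior concentrates around a locally averaged distribution, at a radius much smaller than the distance from that distribution to the truth.

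Section~\ref{sec:review} reviews the models. Section~\ref{sec:test} constructs the test, and Section~\ref{sec:rates} gives its rate and the lower bound. Section~\ref{sec:bayes} treats the posterior, and Section~\ref{sec:discussion} lists what remains open. All proofs are in the Appendix.

\section{Review of Proportional and Non-Proportional Hazards Models}
\label{sec:review}

Let $(X_i,T_i,C_i)$, $i=1,\ldots,n$, be iid, with covariates $X_i\in[0,1]^d$, outcome $T_i>0$ and censoring time $C_i$. The data $\Data_n$ consist of $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1(T_i<C_i)$. Write
\[
 S(t\mid x)=\Pr(T_i>t\mid X_i=x),\qquad \eta(t,x)=\log\{-\log S(t\mid x)\}.
\]

\paragraph{Departures on the Complementary Log-Log Scale}
The PH model $S(t\mid x)=S_0(t)^{\exp r(x)}$ says that $\eta(t,x)=c(t)+r(x)$, so that the curves $t\mapsto\eta(t,x)$ are parallel. Fix a compact set of times $\sT\subset(0,\infty)$, with largest element $\tau$, and a probability measure $\mu$ on $\sT$ that is not a point mass. We measure non-proportionality by
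\begin{equation}\label{eq:Delta}
\begin{split}
 \Delta^2&=\inf_{c,r}\iint\{\eta(t,x)-c(t)-r(x)\}^2\,dx\,\mu(dt)\\
 &=\frac12\iint\Big[\inf_{a\in\R}\int\{\eta(t',x)-\eta(t,x)-a\}^2\,dx\Big]\mu(dt)\,\mu(dt').
\end{split}
\end{equation}
Ordinal regression with $K\ge3$ categories is the case $T_i\in\{1,\ldots,K\}$, $C_i=\infty$ and $\sT=\{1,\ldots,K-1\}$.

\paragraph{Ordinal BART With Shrinkage Toward Proportional Hazards}
The non-proportional hazards ordinal BART (NPHOBART) model of \citet{alam2025} is
\[
 \Pr(Y_i=k\mid Y_i\ge k,X_i=x)=1-\exp(-e^{\gamma_k+r(x,k)}),\qquad k<K,
\]
where $r(x,k)$ is a sum of a fixed number of regression trees. The $\gamma_k$'s and the leaf values have independent log-gamma priors. We use the tree prior of \citet{chipman2010}, under which a node at depth $j$ splits with probability $a_T(1+j)^{-b_T}$, where $0<a_T<1$ and $b_T>0$. The splitting variable is chosen from those of $(x_1,\ldots,x_d,k)$ that can still be split, with weights $\pi\sim\operatorname{Dirichlet}(1,\ldots,1,w)$. The location of the split is uniform on the range of the node. If no tree splits on $k$ then PH holds, and a small $w$ favors this event.

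\paragraph{Frailty}
If $Z$ is symmetric with variance $\sigma^2$ and $|Z|=O(\sigma)$, a Taylor expansion gives
\begin{equation}\label{eq:frailty}
 \log\{-\log\E\exp(-\Lambda e^Z)\}=\log\Lambda+\tfrac12\sigma^2(1-\Lambda)+O(\sigma^4).
\end{equation}
The second term depends on time through the cumulative hazard $\Lambda$. Averaging over unresolved variation in $r$ of size $\sigma$ can thus create an interaction between $t$ and $x$ of size $\sigma^2$.

\section{A Test Based on Close Pairs}
\label{sec:test}

Let $H(s,L)$ be the H\"older ball of smoothness $s$ and radius $L$. Fix $\alpha\in(0,1]$, $s\ge\alpha$, $1\le q\le d$ and $L\ge1+\max_{t\in\sT}|\log t|$. We write $\sP$ for the set of distributions that satisfy the following assumption.

\paragraph{Assumption F}
For $t\in\sT$ we have $\eta(t,x)=r(x)+f(t,x)$, where $r\in H(\alpha,L)$, and $f(t,\cdot)\in H(s,L)$ depends only on $x_1,\ldots,x_q$. The density of $X_i$ lies between $1/L$ and $L$. The censoring time is independent of $(T_i,X_i)$, and $G(t)=\Pr(C_i>t)$ satisfies $G(\tau)\ge1/L$.

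\medskip
No smoothness in $t$ is assumed. Taking $q=d$ gives an omnibus test, while $q=1$ checks proportionality in one covariate and adjusts nonparametrically for all $d$.

\subsection{An Estimating Function for Pairs}

Fix two times $t,t'$. Under PH we have $S(t'\mid x)=S(t\mid x)^\kappa$ for a constant $\kappa$. Two individuals with the same covariates provide an unbiased estimate of any quadratic polynomial in these two survival probabilities. We therefore look for a quadratic polynomial that nearly vanishes on the PH curve. The Pad\'e approximation of order $(2,1)$ supplies one:
\begin{equation}\label{eq:pade}
 (1+z)^\kappa(1+a_0z)=1+a_1z+a_2z^2+O(z^4),
\end{equation}
where $a_0=(2-\kappa)/3$, $a_1=(2\kappa+2)/3$ and $a_2=\kappa(\kappa+1)/6$.

Let $\widehat G$ estimate $G$, and let $\widehat u$ be a pilot estimate of $S(t\mid x)$ near the pair. For the two members $i=1,2$ of the pair, set
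\[
 z_i=\frac{1(Y_i>t)}{\widehat G(t)\,\widehat u}-1,\qquad y_i=\frac{1(Y_i>t')}{\widehat G(t')\,\widehat u^{\,\kappa}},
\]
and define
\begin{equation}\label{eq:psi}
 \psi(t,t',\kappa)=\frac{y_1(1+a_0z_2)+y_2(1+a_0z_1)}2-1-a_1\frac{z_1+z_2}2-a_2z_1z_2.
\end{equation}

\begin{remark}
The remainder in \eqref{eq:pade} needs to be of fourth order. A quadratic Taylor expansion would leave the cube of the pilot error, which is about $n^{-3\alpha/(2\alpha+d)}$. This exceeds $\epsilon_n$ when $\alpha<d/4$ and $s$ is large.
\end{remark}

\subsection{The Test Statistic}

With $\epsilon=\epsilon_n$ as in \eqref{eq:rate}, let
\begin{equation}\label{eq:tuning}
 N=\epsilon^{-2-q/(2s)},\quad h=\lceil(n^2/N)^{1/d}\rceil^{-1},\quad b=\lceil\epsilon^{-1/s}\rceil^{-1},\quad \rho=(\log n/n)^{\alpha/(2\alpha+d)}.
\end{equation}
Divide $[0,1]^d$ into \emph{cells} of side $h$, and $[0,1]^q$ into \emph{bins} of side $b$. Let $\Phi(x)\in\R^J$ list an orthonormal basis of the functions of $(x_1,\ldots,x_q)$ that are polynomials of degree at most $s$ on each bin. Split the data into four parts of size $\lfloor n/4\rfloor$.

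\paragraph{Pilot Estimates}
From the first part, compute the Kaplan--Meier estimate $\widehat G$, truncated below at $1/L$. Average $1(Y_i>t)/\widehat G(t)$ over cubes of side $\lceil\rho^{-1/\alpha}\rceil^{-1}$, and truncate the result to $[\exp(-e^{2L}),1]$. For each cell, $\widehat u$ is the value of this estimate at the center of the cell.

\paragraph{Pairing}
From each remaining part, keep an independent $\operatorname{Poisson}(n/8)$ number of observations, or the whole part if it is too small. In each cell that contains at least two of them, pair the first two. This produces on the order of $N$ pairs per part.

\paragraph{Estimating the Baseline}
Using the second part, let $\widehat\kappa(t,t')$ be the smallest minimizer of $|\sum_{\text{pairs}}\psi(t,t',\kappa)|$ as $\log\kappa$ ranges over a grid of mesh $\epsilon$ in $[-2L,2L]$.

\paragraph{Testing}
Using the third part, compute
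\[
 Z(t,t')=N^{-1}\sum_{\text{pairs}}\psi\{t,t',\widehat\kappa(t,t')\}\,\Phi(X_{\text{first}}),
\]
where $X_{\text{first}}$ is the covariate vector of the first member of the pair. Compute $Z'$ in the same way from the fourth part. The test rejects PH when
\[
 W=\iint Z(t,t')^\top Z'(t,t')\,\mu(dt)\,\mu(dt')>A\epsilon_n^2 .
\]

\section{Minimax Rates of Testing}
\label{sec:rates}

The \emph{risk at separation $\epsilon$} of a test is
\[
 \sup_{P\in\sP:\ \Delta=0}P(\text{reject})+\sup_{P\in\sP:\ \Delta\ge\epsilon}P(\text{accept}).
\]

\begin{theorem}\label{thm:minimax}
Let $\alpha\in(0,1]$ and $s\ge\alpha$, let $\sP$ be given by Assumption F, and let $\epsilon_n$ be given by \eqref{eq:rate}. Fix $a\in(0,1)$.
\begin{enumerate}
\item[(i)] There are constants $A$ and $M$ such that, for all large $n$, the test of Section~\ref{sec:test} has risk at most $a$ at separation $M\epsilon_n$.
\item[(ii)] Suppose either that $d/(4\alpha)\le1+q/(4s)$, or that $s\ge q/4$ and $s>2\alpha$. Then there is an $M'>0$ such that, for all large $n$, every test has risk at least $1-a$ at separation $M'\epsilon_n$. This remains true if the covariates are known to be uniform and there is no censoring. It also holds within the ordinal model.
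\end{enumerate}
\end{theorem}

\begin{remark}
The second term of \eqref{eq:rate} dominates exactly when $d/(4\alpha)>1+q/(4s)$. If $q=d$ and $s\ge d/4$, this inequality implies $s>2\alpha$, so part (ii) always applies. As $s\to\infty$, the exponent in \eqref{eq:rate} tends to $\min\{1/2,4\alpha/(4\alpha+d)\}$. Thus, with a Lipschitz $r$ and five or more covariates, even very smooth departures in one covariate cannot be detected at nearly the parametric rate.
\end{remark}

\section{The Posterior Probability of Proportional Hazards}
\label{sec:bayes}

We now take the outcome to be ordinal with $K\ge3$, and $X_i$ to be uniform on $[0,1]^d$. Let $\Pi$ be a prior, possibly depending on $n$, on conditional mass functions $p(y\mid x)$, and write $\|p\|^2=\int\sum_yp(y\mid x)^2\,dx$. Let $\PH$ be the set of all $p$ that have proportional hazards. We write $p_r\in\PH$ for the model $\Pr(Y_i>k\mid X_i=x)=\exp(-ke^{r(x)})$, $k<K$, and $P_r$ for the corresponding law of the data.

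\paragraph{Condition P (on $\Pi$).}
There is a sequence $1\le A_n=n^{o(1)}$ with the following properties.
\begin{enumerate}
\item[(P1)] \emph{Complex models are unlikely.} For large $n$ and $1\le m\le n$, there is a set $\sF_m$ with $\Pi(\sF_m^c)\le e^{-m}$ and a collection of at most $e^{A_nm}$ functions $p^+$. Every $p\in\sF_m$ satisfies $p\le p^+$ and $\int\sum_y(p^+-p)\,dx\le1/n$ for some $p^+$ in the collection.
\item[(P2)] \emph{Simple models receive mass.} Fix $c>0$ and let $n$ be large. If $p_\star\ge c$ is constant in $x$ on the leaves of a decision tree with $J\le\sqrt n$ leaves, all of whose sides are at least $1/n$, then
\[
 \Pi(p\ge c/2,\ \|p-p_\star\|^2\le1/n)\ge e^{-A_nJ}.
\]
\end{enumerate}

\begin{theorem}\label{thm:bayes}
Let $\Pi$ satisfy Condition P. This includes the NPHOBART prior for any $w\in(0,1]$ that is fixed or decreases at most polynomially in $n$. Let $\alpha\in(0,1]$ with $\alpha<d/2$, let $L>0$, and let $0<\beta<(d-2\alpha)/(d+2\alpha)$.
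\begin{enumerate}
\item[(i)] There are functions $r_n\in H(\alpha,L)$ such that
\[
 P_{r_n}\{\Pi(\PH\mid\Data_n)\le\exp(-n^\beta)\}\to1 .
\]
\item[(ii)] If $\alpha<d/4$, there is a single $r_0\in H(\alpha,L)$ such that
\[
 \limsup_{n\to\infty}P_{r_0}\{\Pi(\PH\mid\Data_n)\le\exp(-n^\beta)\}=1 .
\]
\end{enumerate}
\end{theorem}

For NPHOBART with fixed $w$, both $\PH$ and its complement have positive prior probability, so part (ii) says that the Bayes factor is inconsistent. The test of Section~\ref{sec:test} keeps its level under the same data generating mechanisms.

\begin{remark}
In the proof, the posterior concentrates around a model whose distance from $\PH$ is $n^{-2\alpha/(2\alpha+d)}$, up to an arbitrarily small power of $n$. This is the square of the estimation rate for $r$, so the error is invisible to a contraction theorem at that rate. Table~\ref{tab:rates} compares its size with the detection limit of Theorem~\ref{thm:minimax}.
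\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\toprule
Number of covariates $d$ & 3 & 5 & 10 & 20\\
\midrule
Smallest detectable departure (Theorem~\ref{thm:minimax}) & 0.46 & 0.43 & 0.28 & 0.16\\
Spurious departure in the posterior (Theorem~\ref{thm:bayes}) & 0.40 & 0.29 & 0.17 & 0.09\\
\bottomrule
\end{tabular}
\caption{Exponents $e$ in the size $n^{-e}$ of a departure from PH when $r$ is Lipschitz. The first row takes $q=1$ and $s=3$. A smaller exponent means a larger departure.}
\label{tab:rates}
\end{table}

\section{Discussion}
\label{sec:discussion}

A flexible model for the covariate effect does not by itself make a check of proportional hazards valid. A prior that estimates well discards the fine structure of $r$, and the frailty left behind can then be attributed to non-proportionality. Pairs of nearby individuals share this frailty, and comparing them removes it at the optimal rate under the conditions of Theorem~\ref{thm:minimax}.

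Several cases remain open. When the second term of \eqref{eq:rate} dominates and either $s<q/4$ or $s\le2\alpha$, we have no matching lower bound. We have not treated $\alpha>1$ or censoring that depends on the covariates. Our test uses $(\alpha,s,L)$, and a version with data-driven tuning and an asymptotically exact level would be needed in practice. Theorem~\ref{thm:bayes} concerns ordinal outcomes, and its fixed counterexample works along a subsequence and only for $\alpha<d/4$. It does not address the predictive criteria that \citet{alam2025} use to compare models in their data analyses. Finally, it would be useful to know whether a prior that models the unresolved part of $r$ as a correlated frailty can attain \eqref{eq:rate}.

\clearpage
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

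\begin{center}\Large Appendix\end{center}

Throughout, $n$ is large, and $c$ and $C$ denote positive constants that may change between lines. These constants, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $n$. In the proof of Theorem~\ref{thm:minimax} they are also uniform over $\sP$.

\section{Proof of Theorem~\ref{thm:minimax}(i)}

The two terms of \eqref{eq:rate} give, respectively, $N\le n$ and $N/n^2\le\epsilon^{d/(2\alpha)}$. Also $\epsilon\ge n^{-4\alpha/(4\alpha+d)}$. It follows from \eqref{eq:tuning} that
\begin{equation}\label{eq:orders}
 n^2h^d\asymp N,\quad nh^d\le1,\quad h^\alpha\le\rho,\quad h^{2\alpha}+\rho^4+N^{-1/2}\lesssim\epsilon,\quad J/N^2\asymp\epsilon^4 .
\end{equation}
The bias of the estimating function is described by the following lemma.

\begin{lemma}\label{lem:pair}
With probability tending to one uniformly over $\sP$, the pilot estimates have the following properties for all $t,t'\in\sT$ and $|\log\kappa|\le2L$. The functions $\psi$ and $\partial_\kappa\psi$ are bounded by $C$. For a pair with covariates $x,x'$ in one cell,
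\begin{equation}\label{eq:pairmean}
 \E(\psi\mid x,x')=-\tfrac12\{\omega(x)e(x)+\omega(x')e(x')\}+O(\epsilon),
\end{equation}
where $e(x)=\eta(t',x)-\eta(t,x)-\log\kappa$. The weight $\omega(x)=\omega(x;t,t',\kappa)$ lies in $[c,C]$ and varies by at most $Ch^\alpha$ within each cell.
\end{lemma}

We condition on such pilot estimates. The Poisson sample sizes exceed $\lfloor n/4\rfloor$ with probability $o(1)$, so we may ignore their truncation. The cells are then independent. Cell $j$ contains a pair with probability $\pi_j\asymp(nh^d)^2$. Given that it does, the two covariate vectors are iid from the law $F_j$ of $X_i$ conditioned on the cell. By \eqref{eq:orders}, the measure
\[
 \nu=N^{-1}\sum_j\pi_j\,F_j\otimes F_j
\]
has marginal densities in $[c,C]$. Given $\widehat\kappa$, the mean of $Z$ is
\[
 m(t,t')=\int\E(\psi\mid x,x')\,\Phi(x)\,\nu(dx,dx'),\qquad\kappa=\widehat\kappa(t,t').
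\]
We regard $Z$, $Z'$ and $m$ as elements of the Hilbert space $L^2(\mu\otimes\mu;\R^J)$.

\paragraph{Variance.}
Let $\Sigma$ be the covariance operator of $Z$ given $\widehat\kappa$. For any element $g$ of this space, independence of the cells and boundedness of $\psi$ give
\[
 \langle g,\Sigma g\rangle\lesssim N^{-1}\iiint\{g(t,t')^\top\Phi(x)\}^2\,dx\,\mu(dt)\,\mu(dt')=\|g\|^2/N .
\]
Similarly, $\operatorname{tr}\Sigma\lesssim N^{-1}\int|\Phi|^2=J/N$. Since $Z'$ is a conditionally independent copy of $Z$,
\begin{equation}\label{eq:W}
 \E(W\mid\widehat\kappa)=\|m\|^2,\qquad
 \Var(W\mid\widehat\kappa)=2\langle m,\Sigma m\rangle+\operatorname{tr}\Sigma^2\lesssim\epsilon^2\|m\|^2+\epsilon^4 .
\end{equation}

\paragraph{The null hypothesis.}
Suppose that $\Delta=0$. For almost every $(t,t')$, the continuous function $\eta(t',\cdot)-\eta(t,\cdot)$ is a constant $\log\kappa_0\in[-2L,2L]$. Let $U(\kappa)=N^{-1}\sum\psi(t,t',\kappa)$, summed over the pairs of the second part. By \eqref{eq:pairmean},
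\[
 c|\log(\kappa/\kappa_0)|-C\epsilon\le|\E U(\kappa)|\le C|\log(\kappa/\kappa_0)|+C\epsilon .
\]
Both $U(\kappa)$ and its derivative have variance $O(1/N)$. By the fundamental theorem of calculus, $V=\sup_\kappa|U(\kappa)-\E U(\kappa)|$ satisfies $\E V^2\lesssim1/N$. Comparing $\widehat\kappa$ with the grid point nearest to $\kappa_0$ gives $|\log(\widehat\kappa/\kappa_0)|\lesssim\epsilon+V$.

Now \eqref{eq:pairmean} and Bessel's inequality give $|m(t,t')|\lesssim\epsilon+V$, and hence $\E\|m\|^2\lesssim\epsilon^2$. By \eqref{eq:W}, $\E|W|\lesssim\epsilon^2$. The probability of rejection is therefore at most $C/A$.

\paragraph{The alternative hypothesis.}
Fix $(t,t')$ and any value of $\widehat\kappa$, and write $\|e\|_2$ for the $L^2(dx)$ norm. The function $e=f(t',\cdot)-f(t,\cdot)-\log\widehat\kappa$ is $s$-smooth. Its projection $g^\top\Phi$ on the span of $\Phi$ thus satisfies $|g|\le\|e\|_2$ and $\|e-g^\top\Phi\|_2\lesssim b^s\lesssim\epsilon$. By \eqref{eq:pairmean},
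\[
 -g^\top m(t,t')=\frac12\int\{\omega(x)e(x)^2+\omega(x')e(x)e(x')\}\,\nu(dx,dx')+O(\epsilon\|e\|_2+\epsilon^2).
\]
If $\omega_j$ is a value of $\omega$ in cell $j$, then
\[
 \iint\omega(x')e(x)e(x')\,dF_j\,dF_j\ge\omega_j\Big(\int e\,dF_j\Big)^2-Ch^\alpha\int e^2\,dF_j\ge-Ch^\alpha\int e^2\,dF_j .
\]
Hence $-g^\top m(t,t')\ge c\|e\|_2^2-C\epsilon\|e\|_2-C\epsilon^2$, which implies $|m(t,t')|\ge c\|e\|_2-C\epsilon$. The second expression in \eqref{eq:Delta} now gives $\|m\|\ge c\Delta-C\epsilon$.

Suppose that $\Delta\ge M\epsilon$, with $M$ large enough that $\|m\|^2\ge2A\epsilon^2$ and $\|m\|\ge cM\epsilon$. By \eqref{eq:W} and Chebyshev's inequality, the probability of acceptance is at most $C/M^2$. Choosing first $A$ and then $M$ large proves part (i). \qed

\section{Proof of Theorem~\ref{thm:minimax}(ii)}

Take $X_i$ uniform and $C_i=\infty$. For each small $c_0>0$ we construct one prior on $\{\Delta=0\}$ and another on $\{\Delta\ge cc_0\epsilon\}$, such that the two marginal laws of the data are within $Cc_0^2+o(1)$ in total variation. Here $c$ and $C$ do not depend on $c_0$. Every test then has risk at least $1-Cc_0^2-o(1)$, which proves the result. The ordinal case follows on replacing $T_i$ by $\min(\lceil T_i\rceil,K)$, since this leaves $\eta$ unchanged on $\sT$ and cannot increase total variation.

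Fix a nonzero smooth function $g$ supported in $(1/4,3/4)^q$, with $|g|\le1/2$ and $\int g=0$. Attach independent uniform signs $\zeta_l$ to the bins $l\in\{0,\ldots,b^{-1}-1\}^q$, and set
\[
 g_\zeta(x)=\sum_l\zeta_l\,g\{(x_1,\ldots,x_q)/b-l\}.
\]

\subsection*{The case $d/(4\alpha)\le1+q/(4s)$}

Here $\epsilon=n^{-2s/(4s+q)}$, and the argument is the classical one. Under the null, let $T_i$ be standard exponential. Under the alternative, let its density relative to this law be $1+v(x)(2e^{-t}-1)$, where $v=c_0\epsilon g_\zeta$. Then $\eta$ is a smooth function of $v(x)$, with
\[
 \eta(t,x)=\log t+v(x)(1-e^{-t})/t+O\{v(x)^2\}.
\]
For small $c_0$, Assumption F holds with $r=0$. Since $(1-e^{-t})/t$ is strictly decreasing, $\Delta\ge cc_0\epsilon$. Put $\varrho=c_0^2\epsilon^2b^q\int g^2/3$. The second moment of the likelihood ratio is
\[
 \E_{\zeta,\zeta'}\Big(1+\varrho\sum_l\zeta_l\zeta_l'\Big)^n\le\exp(n^2\varrho^2b^{-q}/2)\le\exp(Cc_0^4),
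\]
which gives the required bound.

\subsection*{The case $d/(4\alpha)>1+q/(4s)$}

Now $h^{2\alpha}\asymp\epsilon$, and $nh^d$ is of the order of a negative power of $n$. Since $s>2\alpha$, we have $h/b\to0$. Put $\sigma^2=c_0\epsilon$. We will make $r$ a random field under both hypotheses. Under the alternative its variance depends on $x$, and the baseline changes with $x$ so as to hide this from any single observation.

\paragraph{A family of baselines.}
Choose a fixed $k_0\ge3$ with $n\epsilon^{(k_0+1)/2}\to0$. Let $\xi$ be a symmetric, finitely supported variable whose first $k_0$ moments are those of a standard normal; Gauss--Hermite quadrature provides one. The function $\E\exp(-\Lambda e^{\sqrt v\xi})$ is analytic in $(\Lambda,v)$, because it is even in $\sqrt v$. By the implicit function theorem, for small $v$ the equation
\begin{equation}\label{eq:baseline}
 \E\exp\{-\Lambda_v(t)e^{\sqrt v\xi}\}=e^{-t},\qquad0\le t\le\tau,
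\end{equation}
defines a smooth function $\Lambda_v(t)$ of $(v,t)$. It is increasing in $t$, with $\Lambda_v(0)=0$ and $\Lambda_0(t)=t$. By \eqref{eq:frailty},
\begin{equation}\label{eq:logLambda}
 \log\Lambda_v(t)=\log t+\tfrac12v(t-1)+O(v^2),\qquad t\in\sT .
\end{equation}
Let $P_{v,z}$ be the law with survival function $\exp\{-\Lambda_v(t)e^z\}$ on $[0,\tau]$ and its remaining mass at $\tau+1$. Its density $p(y;v,z)$ relative to $P_{0,0}$ is smooth in $(v,z)$ near the origin, with derivatives of each order bounded uniformly in $y$.

\paragraph{The two priors.}
Let $B$ be the cardinal B-spline of degree $\lceil s\rceil+3$. It is nonnegative and compactly supported, and its integer translates sum to one. Its square root is Lipschitz, since $(B')^2\le2\|B''\|_\infty B$. For $j\in\mathbb Z^d$, let $\phi_j(x)=\prod_{i=1}^dB(x_i/h-j_i)^{1/2}$. With $\xi_j$ iid copies of $\xi$, define
\[
 r(x)=\sigma\sum_j(1+\theta_j)^{1/2}\xi_j\phi_j(x),\qquad \theta(x)=\sum_j\theta_j\phi_j(x)^2,\qquad v(x)=\sigma^2\{1+\theta(x)\},
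\]
and let $[T_i\mid X_i=x]\sim P_{v(x),r(x)}$. Under the null we take $\theta_j=0$, so that $v$ is constant and PH holds at all times. Under the alternative we take $\theta_j=g_\zeta(hj)$.

We check Assumption F with $f(t,x)=\log\Lambda_{v(x)}(t)$. The function $r$ is bounded by $C\sigma$ and has Lipschitz constant at most $C\sigma/h$, so its $\alpha$-H\"older norm is $O(\sqrt{c_0})$. The spline $\theta$ depends only on $x_1,\ldots,x_q$. Its derivatives are splines whose coefficients are divided differences of the $\theta_j$'s, so those of order $k\le\lceil s\rceil$ are $O(b^{-k})$. Hence $f(t,\cdot)-\log t$ has $s$-H\"older norm $O(\sigma^2b^{-s})=O(c_0)$. Both priors are therefore supported on $\sP$ when $c_0$ is small.

Under the alternative $\theta=g_\zeta+O(h/b)$, so \eqref{eq:logLambda} gives
\[
 \Delta=\tfrac12\sigma^2\Big\{\Var_\mu(t)\int g^2\Big\}^{1/2}\{1+o(1)\}\ge cc_0\epsilon .
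\]

\begin{lemma}\label{lem:cluster}
Fix the $\theta_j$'s and covariate values $x_1,\ldots,x_k\in[0,1]^d$, with $k$ bounded. After averaging over the $\xi_j$'s, the joint density of the $k$ outcomes relative to $P_{0,0}^{\otimes k}$ is
\[
 1+\sum_{i<i'}\Cov\{r(x_i),r(x_{i'})\}\,\ell(y_i)\ell(y_{i'})+O(\sigma^4),
\]
where $\ell(y)=\partial_zp(y;0,0)$. For $k=1$ it is $1+O(\sigma^{k_0+1})$. Both bounds are uniform in the covariates and outcomes.
\end{lemma}

\paragraph{Reduction to clusters.}
Condition on the covariates. Link two observations if some $\phi_j$ is nonzero at both, and call the connected components \emph{clusters}. Given $\zeta$, distinct clusters are independent. Linked points are within distance $Ch$, so a cluster with more than $k$ points exists with probability $O\{n(nh^d)^k\}$. This is $o(1)$ for a large fixed $k$, and we exclude this event. Since $h/b\to0$, the law of each cluster then depends on at most one sign $\zeta_l$.

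By Lemma~\ref{lem:cluster}, replacing the law of every singleton cluster by $P_{0,0}$ changes each joint law by $O(n\sigma^{k_0+1})=o(1)$ in total variation. After this replacement, the null and alternative laws are products, and they differ in only one factor for each bin. The factor for bin $l$ consists of the $N_l$ non-singleton clusters that depend on $\zeta_l$.

\paragraph{Distance within a bin.}
The covariance in Lemma~\ref{lem:cluster} is $\sigma^2\sum_j(1+\theta_j)\phi_j(x_i)\phi_j(x_{i'})$. This is affine in $\zeta_l$, and its average over $\zeta_l$ is the covariance under the null. The likelihood ratio of a cluster $\mathcal C$ with respect to the null can therefore be written as
\[
 1+\zeta_lo_{\mathcal C}+e_{\mathcal C},\qquad|o_{\mathcal C}|\lesssim\sigma^2,\quad|e_{\mathcal C}|\lesssim\sigma^4,
\]
where $o_{\mathcal C}$ and $e_{\mathcal C}$ have mean zero under the null. Taking inner products under the null, the chi-squared divergence for bin $l$ satisfies
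\[
 1+\chi_l^2=\E_{\zeta_l,\zeta_l'}\prod_{\mathcal C}\big(1+\langle\zeta_lo_{\mathcal C}+e_{\mathcal C},\zeta_l'o_{\mathcal C}+e_{\mathcal C}\rangle\big)\le\E e^\Gamma,
\]
where $\Gamma$ is the sum of the inner products. We have $|\Gamma|\lesssim N_l\sigma^4$ and $\E\Gamma=\sum_{\mathcal C}\|e_{\mathcal C}\|^2\lesssim N_l\sigma^8$. If $N_l\sigma^4\le1$, it follows that $\chi_l^2\lesssim N_l^2\sigma^8$. The squared Hellinger distance is at most $\min(\chi_l^2,2)$, so it is $O(N_l^2\sigma^8)$ in all cases.

\paragraph{Summing over bins.}
The count $N_l$ is at most the number of ordered pairs of observations within distance $Ch$ whose first member lies over bin $l$. Expand the square of this number according to whether two pairs share zero, one or two indices. Using $nh^d\le1$, we obtain $\E N_l^2\lesssim(Nb^q)^2+Nb^q$. Squared Hellinger distance is subadditive over products, so its expectation over the covariates is at most
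\[
 C\sigma^8(N^2b^q+N)\lesssim c_0^4\big(1+\epsilon^{2-q/(2s)}\big)\lesssim c_0^4,
\]
where the last step uses $s\ge q/4$. The total variation distance is thus at most $Cc_0^2+o(1)$. \qed

\section{Proof of Theorem~\ref{thm:bayes}}

We use two lemmas. The first shows that the posterior averages over perturbations that are individually too weak to detect. For a conditional mass function $\bar p$, write $\bar Pg=\int\sum_yg(x,y)\bar p(y\mid x)\,dx$.

\begin{lemma}\label{lem:phantom}
Let $\Pi$ satisfy (P1). For each $n$, let $\bar p\ge c$ be a conditional mass function, and let $u_j(x,y)$ be finitely many functions with disjoint supports. Suppose that $p^\zeta=\bar p\,(1+\sum_j\zeta_ju_j)$ is a conditional mass function for all signs $\zeta$, and that
\[
 A_n\chi_n\to0,\qquad\text{where }\chi_n=n\max_j\bar Pu_j^2 .
\]
Suppose also that $e_n\to0$, $ne_n^2\to\infty$ and $\Pi(p\ge c/2,\ \|p-\bar p\|\le e_n)\ge e^{-ne_n^2}$. Let $Q$ be the law of the data when $\zeta$ is drawn uniformly and $\Data_n$ is then sampled from $p^\zeta$. Then, for some constant $C$,
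\[
 Q\big\{\Pi(\|p-\bar p\|^2>CA_ne_n^2\mid\Data_n)\le e^{-ne_n^2}\big\}\to1 .
\]
\end{lemma}

\begin{lemma}\label{lem:bart}
If $n^{-C}\le w\le1$, the NPHOBART prior satisfies Condition P with $A_n=(\log n)^2$.
\end{lemma}

\paragraph{The perturbation.}
For $i\ge1$, define the slab $B_i=\{x:1-2^{-i}\le x_1<1-2^{-i-1}\}$. For a dyadic cube of side $h$ and $\lambda<1/2$, the associated \emph{bump} equals $\min\{1,\operatorname{dist}(x,\text{boundary})/(\lambda h)\}$ inside the cube and zero outside. Fix $i$, and let $r_\star$ be a fixed finite linear combination of bumps on disjoint cubes in $B_1,\ldots,B_{i-1}$. If $\alpha\ge d/4$, we only consider $i=1$ and $r_\star=0$.

For a small constant $\iota>0$, we now take $h\asymp n^{-1/(2\alpha+d)}$ to be a power of two, and set
\[
 \lambda=n^{-\iota},\qquad\sigma=\lambda(\lambda h)^\alpha,\qquad e_n^2=\lambda^{1/2}\sigma^4 .
\]
Then $ne_n^2\asymp n^{\beta'}$, where $\beta'=(d-2\alpha)/(d+2\alpha)-(4\alpha+9/2)\iota$. Choose $\iota$ so that $\beta'>\beta$. If $\alpha<d/4$, we can and do also require $\beta'>1/3$.

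Tile $B_i$ by cubes of side $h$, with bumps $\varphi_j$, and let
\[
 r_\zeta=r_\star+\sigma\sum_j\zeta_j\varphi_j .
\]
The $\alpha$-H\"older norm of $r_\zeta-r_\star$ is $O\{\sigma(\lambda h)^{-\alpha}\}=O(\lambda)$, which tends to zero. Let $\bar p$ be the average of $p_{r_\zeta}$ over $\zeta$. On cube $j$, the function $p_{r_\zeta}$ depends only on $\zeta_j$. Hence $p_{r_\zeta}=\bar p\,(1+\sum_j\zeta_ju_j)$, where $u_j$ is supported on cube $j$ and $|u_j|\lesssim\sigma$. It follows that $\chi_n\lesssim n\sigma^2h^d\asymp\lambda^{2+2\alpha}$, and so $A_n\chi_n\to0$.

\paragraph{The average is far from $\PH$.}
Consider the contrast $\eta(2,x)-\eta(1,x)$. Under $\bar p$ it equals $\log2$ on $\{x_1<1/2\}$. On the flat tops $\bigcup_j\{\varphi_j=1\}$ it is constant, and by \eqref{eq:frailty} it equals $\log2-\sigma^2/2+O(\sigma^4)$. Both sets have volume bounded away from zero.

Under any $p\in\PH$ the contrast does not depend on $x$. It therefore differs from that of $\bar p$ by at least $\sigma^2/5$ throughout one of the two sets. The contrast is a Lipschitz function of the probability vector on compact subsets of the open simplex, so
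\begin{equation}\label{eq:far}
 \inf_{p\in\PH}\|p-\bar p\|^2\ge c\sigma^4,\qquad\text{whereas}\qquad A_ne_n^2=o(\sigma^4).
\end{equation}

\paragraph{The average is close to a small tree.}
We define an approximation $p_\star$ to $\bar p$. On $B_i$, let $p_\star$ be the value of $\bar p$ on the flat tops. This differs from $\bar p$ by $O(\sigma^2)$ on a set of volume $O(\lambda)$. On the cubes that carry the bumps of $r_\star$, cut the sloping part of each bump into $\lceil n^{1/3}\rceil$ nested cubical shells of equal thickness. Let $p_\star$ be a value of $\bar p$ on each shell, which gives an error of $O(n^{-1/3})$. Elsewhere let $p_\star=\bar p$.

A decision tree isolates $B_i$ and the cubes of $r_\star$ with $O(1)$ splits, and it removes each shell with $2d$ further splits. If $r_\star=0$, then $p_\star$ has $J=O(1)$ leaves and $\|p_\star-\bar p\|^2\lesssim\lambda\sigma^4$. Otherwise $J\lesssim n^{1/3}$ and $\|p_\star-\bar p\|^2\lesssim\lambda\sigma^4+n^{-2/3}$. In both cases all sides are at least $1/n$, and our choice of $\iota$ gives $\|p_\star-\bar p\|=o(e_n)$ and $A_nJ=o(ne_n^2)$. By (P2), the prior mass condition of Lemma~\ref{lem:phantom} holds.

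\paragraph{Part (i).}
Let $E_n$ be the event $\{\Pi(\PH\mid\Data_n)\le\exp(-n^\beta)\}$. Lemma~\ref{lem:phantom} and \eqref{eq:far} give $Q(E_n)\to1$. Since $Q$ is an average over signs, there are signs $\zeta(n)$ for which
\begin{equation}\label{eq:step}
 P_{r_{\zeta(n)}}(E_n)\to1 .
\end{equation}
Taking $i=1$ and $r_\star=0$ proves part (i).

\paragraph{Part (ii).}
Set $r^{(0)}=0$ and $n_0=1$. Given $r^{(i-1)}$ and $n_{i-1}$, apply \eqref{eq:step} on $B_i$ with $r_\star=r^{(i-1)}$. For a large enough $n_i>n_{i-1}$ we obtain a function $r^{(i)}$ such that
\[
 P_{r^{(i)}}(E_{n_i})\ge1-2^{-i},\qquad r^{(i)}-r^{(i-1)}\in H(\alpha,2^{-i}L),\qquad\|r^{(i)}-r^{(i-1)}\|_\infty\le2^{-i}/n_{i-1}.
\]
The limit $r_0=\lim_ir^{(i)}$ lies in $H(\alpha,L)$ and satisfies $\|r_0-r^{(i)}\|_\infty\le2^{-i}/n_i$. The laws of $n_i$ observations under $r_0$ and $r^{(i)}$ are then within $C2^{-i}$ in total variation, with $C$ depending only on $K$. Hence $P_{r_0}(E_{n_i})\to1$. \qed

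\section{Proofs of Lemmas}

\paragraph{Proof of Lemma~\ref{lem:pair}.}
We apply the inequality of \citet{bitouze1999}, with $T_i$ censoring $C_i$. It states that, for a universal constant $C$ and all $x>0$,
\[
 \Pr\Big\{\sqrt{n'}\sup_t\Pr(T_i>t)\,|\widehat G(t)-G(t)|>x\Big\}\le2.5\,e^{-2x^2+Cx},
\]
where $n'$ is the sample size and $\widehat G$ is the estimate before truncation. Since $\Pr(T_i>\tau)\ge\exp(-e^{2L})$, we have $\sup_{t\le\tau}|\widehat G-G|\le n^{-1/2}\log n$ with probability tending to one. This bound is smaller than both $\epsilon$ and $\rho$.

Because $s\ge\alpha$, the functions $\eta(t,\cdot)$ and $S(t\mid\cdot)$ are $\alpha$-H\"older uniformly in $t\in\sT$. With probability tending to one, every pilot cube contains at least $cn\rho^{d/\alpha}=c\rho^{-2}\log n$ observations. Apply the Dvoretzky--Kiefer--Wolfowitz inequality in each cube and take a union bound. Since $h^\alpha\le\rho$, this gives $|\widehat u-S(t\mid x)|\lesssim\rho$ for all $t\in\sT$, all cells, and all $x$ in the cell. The bounds on $\psi$ and $\partial_\kappa\psi$ follow from the truncation of $\widehat G$ and $\widehat u$.

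Put $z(x)=S(t\mid x)/\widehat u-1$ and $y(x)=S(t'\mid x)/\widehat u^{\,\kappa}$. These are the conditional means of $z_i$ and $y_i$, up to $O(\epsilon)$. The function \eqref{eq:psi} is symmetric in the two observations and affine in each, and on the diagonal it equals
\[
 \Psi(z,y)=y(1+a_0z)-1-a_1z-a_2z^2 .
\]
Such a function differs from the average of its two diagonal values by a quadratic form in the difference of its arguments. Therefore
\[
 \E(\psi\mid x,x')=\tfrac12\big[\Psi\{z(x),y(x)\}+\Psi\{z(x'),y(x')\}\big]+O(h^{2\alpha}+\epsilon).
\]
Since $z(x)=O(\rho)$, equation \eqref{eq:pade} gives
\[
 \Psi\{z(x),y(x)\}=\{1+a_0z(x)\}\,\widehat u^{\,-\kappa}\{S(t'\mid x)-S(t\mid x)^\kappa\}+O(\rho^4).
\]
Writing $g_0(a)=\exp(a-e^a)$, the leading term is $-\omega(x)e(x)$ with
\[
 \omega(x)=\{1+a_0z(x)\}\,\widehat u^{\,-\kappa}\int_0^1g_0\{\eta(t,x)+\log\kappa+a\,e(x)\}\,da .
\]
This weight lies in $[c,C]$. It is $\alpha$-H\"older within each cell, because $\widehat u$ is constant there. The remainders are $O(\epsilon)$ by \eqref{eq:orders}. \qed

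\paragraph{Proof of Lemma~\ref{lem:cluster}.}
By \eqref{eq:baseline}, $\E\,p(y;v,\sqrt v\xi)=1$. The variables $r(x)$ and $\sqrt{v(x)}\xi$ are both $O(\sigma)$, and both share their first $k_0$ moments with a centered normal variable of variance $v(x)$. A Taylor expansion in $z$ gives $\E\,p\{y;v(x),r(x)\}=1+O(\sigma^{k_0+1})$, which is the claim for $k=1$.

For general $k$, write $p\{y_i;v(x_i),r(x_i)\}=1+D_i$. Then
\[
 D_i=\ell(y_i)r(x_i)+\ell_1(y_i)v(x_i)+\ell_2(y_i)r(x_i)^2+O(\sigma^3)
\]
for bounded functions $\ell_1$ and $\ell_2$. Expand $\E\prod_i(1+D_i)$. The terms with one factor are $O(\sigma^4)$ by the case $k=1$. The field $r$ has the same law as $-r$, so its monomials of odd degree have mean zero. The terms with two factors are thus $\Cov\{r(x_i),r(x_{i'})\}\ell(y_i)\ell(y_{i'})+O(\sigma^4)$, and those with three or more factors are $O(\sigma^4)$. \qed

\paragraph{Proof of Lemma~\ref{lem:phantom}.}
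We adapt the likelihood ratio bounds of \citet{wong1995} and \citet{ghosal2000} to the mixture $Q$. Write $O_i=(X_i,Y_i)$ and $R(p)=\prod_i(p/\bar p)(O_i)$. Since the $u_j$'s have disjoint supports, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 n\sum_j\{\bar P(gu_j)\}^2\le\chi_n\,\bar Pg^2
\end{equation}
for every $g$. For $g\ge0$, we use $\bar Pu_j=0$, the bound $a^n\le e^{n(a-1)}$ for $a\ge0$, and $\cosh a\le e^{a^2/2}$ to obtain
\begin{equation}\label{eq:key}
\begin{split}
 \E_Q\prod_ig(O_i)&\le e^{n\bar P(g-1)}\,\E_\zeta\exp\Big[n\sum_j\zeta_j\bar P\{(g-1)u_j\}\Big]\\
 &\le\exp\big\{n\bar P(g-1)+\tfrac12n\chi_n\bar P(g-1)^2\big\}.
\end{split}
\end{equation}

\emph{Denominator.} Let $\Pi_0$ be the prior conditioned on $\{p\ge c/2,\|p-\bar p\|\le e_n\}$, and let $g=\int\log(p/\bar p)\,d\Pi_0$. Then $\bar Pg\ge-Ce_n^2$ and $\bar Pg^2\le Ce_n^2$. Under $Q$, the sum $\sum_ig(O_i)$ has mean $n\bar Pg$. Conditioning on $\zeta$ and using \eqref{eq:cs} shows that its variance is at most $(1+\chi_n)n\bar Pg^2$. By the inequalities of Jensen and Chebyshev, there is a constant $C_1>0$ such that
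\[
 Q\Big\{\int R\,d\Pi\ge e^{-C_1ne_n^2}\Big\}\to1 .
\]

\emph{Models that are far away relative to their complexity.} Let $m_0=4(C_1+2)ne_n^2$ and $m_k=2^km_0$ for $0\le k\le k_1$, where $m_{k_1}\in(n/2,n]$. Suppose that $p\in\sF_{m_k}$ and $\|p-\bar p\|^2>96A_nm_k/n$. Take $p^+$ from (P1), and put $g=(p^+/\bar p)^{1/2}$. Then
\[
 \bar P(g-1)\le-\tfrac12\bar P(g-1)^2+\frac1{2n},\qquad\bar P(g-1)^2\ge\tfrac18\|p-\bar p\|^2-\frac1n .
\]
Once $\chi_n\le1/2$, inequality \eqref{eq:key} gives $\E_Q\prod_ig(O_i)\le e^{1-3A_nm_k}$. We have $R(p)\le\prod_ig(O_i)^2$, and there are at most $e^{A_nm_k}$ choices of $p^+$. By Markov's inequality, all such $p$, for all $k$, satisfy $R(p)\le e^{-m_k}\le e^{-m_0}$ outside an event of probability at most $\sum_ke^{1-m_k}\to0$. These models contribute at most $e^{-m_0}$ to $\int R\,d\Pi$.

\emph{The remaining models.} Consider any other $p$ with $\|p-\bar p\|^2>96A_nm_0/n$. Taking $g=p/\bar p$ in \eqref{eq:key} gives
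\[
 \E_QR(p)\le\exp(Cn\chi_n\|p-\bar p\|^2).
\]
If $k$ is the first index with $p\in\sF_{m_k}$, then $k\ge1$ and $\|p-\bar p\|^2\le96A_nm_k/n$. These models have prior mass at most $e^{-m_{k-1}}=e^{-m_k/2}$, and they satisfy $\E_QR(p)\le e^{m_k/4}$ because $A_n\chi_n\to0$. The models that belong to no $\sF_{m_k}$ have prior mass at most $e^{-n/2}$ and satisfy $\E_QR(p)\le e^{n/4}$. The expected contribution of all these models to $\int R\,d\Pi$ is therefore at most
\[
 \sum_{k\ge1}e^{-m_k/4}+e^{-n/4}\lesssim e^{-m_0/2}.
\]
By Markov's inequality, their contribution is at most $e^{-m_0/4}$ with probability tending to one.

Combining the three bounds, the posterior probability of $\{\|p-\bar p\|^2>96A_nm_0/n\}$ is at most $2\exp(C_1ne_n^2-m_0/4)\le e^{-ne_n^2}$ with probability tending to one. \qed

\paragraph{Proof of Lemma~\ref{lem:bart}.}
We first verify (P1). Beyond a fixed depth the splitting probability is below $1/4$, so the total number of leaves has an exponential moment. Let $\sF_m$ consist of the models with at most $Cm$ leaves in which all leaf values and $\gamma_k$'s lie in $[-n^2,n^2]$. Log-gamma variables have exponentially decaying tails, so $\Pi(\sF_m^c)\le e^{-m}$ for $1\le m\le n$ when $C$ is large.

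Round all leaf values, $\gamma_k$'s and split locations in $x$ to a grid of mesh $n^{-3}$. There are at most $\exp(Cm\log n)$ rounded models. For each, set $p^+=1$ at the points within $n^{-3}$ of one of its splitting hyperplanes. Elsewhere, let $p^+$ be its mass function plus $Cn^{-3}$. The mass function is a Lipschitz function of the values $\gamma_k+r(x,k)$, and the number of trees is fixed. Hence $p\le p^+$ and $\int\sum_y(p^+-p)\,dx\lesssim mn^{-3}=o(1/n)$, which proves (P1).

For (P2), extend the tree of $p_\star$ by splitting each leaf on $k$ until the $K-1$ levels are separated. Give the new leaves the \cloglog\ transforms of the discrete hazards of $p_\star$; these are bounded in terms of $c$. Consider the following events:
\begin{enumerate}
\item[(a)] every coordinate of $\pi$ is at least $1/(2d+2)$;
\item[(b)] the first tree has the shape, splitting variables and splits on $k$ of the extended tree, and the other trees do not split;
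\item[(c)] each split location in $x$ is within $n^{-2}$ of its target;
\item[(d)] the leaf values of the first tree are within $1/n$ of their targets, and all other leaf values and $\gamma_k$'s are within $1/n$ of zero.
\end{enumerate}
The Dirichlet density is at least a constant multiple of $w$, so (a) has probability at least $n^{-C}$. Given the preceding events, each of (b), (c) and (d) has probability at least $\exp(-CJ\log n)$. For (c) we use that each target is at least $1/n$ from the ends of the range of its node.

On the intersection of these events, $p\ge c/2$, and $|p-p_\star|\lesssim1/n$ outside a set of volume at most $2Jn^{-2}$. Since $J\le\sqrt n$, this gives $\|p-p_\star\|^2\le1/n$. Finally $C\log n\le(\log n)^2$ for large $n$, which proves (P2). \qed

\end{document}
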